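\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathsf d}
\newcommand{\DD}{\mathsf D}
\newcommand{\cS}{\mathcal S}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Selection of the Worst Equilibrium in Small-Noise Risk-Sensitive Mean Field Games with Open-Loop Play}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which solution of the risk-sensitive mean field system is reached by the $n$-player game when the system has several solutions. The players use open-loop controls, pay a quadratic control cost, and are coupled through smooth bounded costs that obey a semiconvexity bound. The noise intensity $\epsilon$ and the risk tolerance $\delta$ follow the large deviation scaling $\epsilon=\theta\delta$, with $\theta\in(0,1]$ fixed. Suppose that the game is submodular and that costs increase with the state of the population. We prove that, for each initial distribution in an open dense set and all sufficiently small $\delta$, the unique $n$-player equilibrium converges to the mean-field equilibrium that is worst for every player. The state dimension is arbitrary and no potential is assumed. Without submodularity, we prove the same selection for an equilibrium around which the costs are saturated at their maximum. An example gives two games with the same mean-field equilibria and opposite limits.
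\end{abstract}

\section{Introduction}

Mean field game theory \cite{LL,HMC} replaces a differential game among many players by a backward-forward system of equations. For players who exponentiate their loss before averaging it, as in \cite{Jac}, this system was derived by Tembine, Zhu and Ba\c{s}ar \cite{TZB}. It differs from the risk-neutral system by one quadratic term, which prices the noise in a player's own state. They also gave a sufficient condition for uniqueness, and singled out the large deviation scaling, in which noise intensity and risk tolerance vanish together. In several risk-sensitive and robust models, mean-field solutions are now known to yield approximate Nash equilibria \cite{SBR,CH,DL}.

Such results do not say which solution is played when there are several. Multiplicity is typical of runs and panics, where the attitude to risk matters most.

For risk-neutral players, limits of open-loop equilibria are mean-field equilibria in a weak sense \cite{Fis,Lac}, but the limit has been identified only in special classes. Delarue and Foguen Tchuendom \cite{DFT} treat a linear-quadratic model, and Cecchin et al.\ \cite{CDFP} a two-state model with feedback strategies. Both reduce to a scalar conservation law. In potential games the minimizers of the potential are expected to be selected. This was proved for vanishing common noise on finite state spaces \cite{CD}, for linear-quadratic games \cite{CDi}, and, closest to our setting, by Daudin, Jackson and Seeger \cite{DJS} for a class of submodular potential games and generic initial conditions. Risk attitudes are known to affect selection in static global games \cite{GM} and in evolutionary learning \cite{MGZ}. We know of no earlier theorem that identifies the $n$-player limit of a risk-sensitive game with several mean-field equilibria.

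Our contribution is a selection principle for strongly risk-averse players: they coordinate on the equilibrium with the highest cost. We prove it for open-loop play, with additive noise, quadratic control cost and smooth bounded semiconvex couplings, when $\epsilon/\delta\le1$ is fixed and $\delta$ is small. Theorem~\ref{main} covers submodular games whose costs increase with the population state, in any dimension, for an open dense set of initial distributions. Theorem~\ref{sat} needs neither an order structure nor genericity, and covers equilibria around which the costs are saturated at their maximum.

The principle has no risk-neutral analogue. A cost that depends only on the population changes the ranking of the equilibria but not the equilibria themselves, and for this reason selection by cost is judged to be of limited scope in \cite{DFT}. For risk-averse players such a cost can decide the outcome.

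The cause is a risk that the mean field system leaves out. The fluctuations of the empirical measure vanish as $n\to\infty$. Yet near the frontier between the states that lead to two different equilibria, they determine which one occurs. We show that a player who gives the worst outcome probability $p$ acts almost as if it were certain, provided $\delta\log(2/p)$ is small. We then show that a population which acts in this way makes that outcome nearly certain, for a threshold $p$ independent of $n$, $\epsilon$ and $\delta$. The second step is in the spirit of the contagion arguments of \cite{FP,BFP}, but it uses no monotonicity of the $n$-player game.

Section~\ref{setting} describes the model. Section~\ref{response} studies best responses to a random mean field. Section~\ref{selection} proves a general selection criterion, and Section~\ref{sub} applies it to submodular games. Section~\ref{illus} gives an example and Section~\ref{concl} concludes. Two longer proofs are in the Appendix, and Table~\ref{tab} lists the main notation.

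\begin{table}[htb]
\caption{Main notation}\label{tab}
\centering
\begin{tabular}{ll}\hline
Symbol & Meaning\\ \hline
$\epsilon,\ \delta,\ \theta$ & noise intensity, risk tolerance, and the ratio $\epsilon/\delta$\\
$F[\nu]$ & running and terminal cost along the flow $\nu$\\
$b^j,\ m^n$ & equilibrium drift of Player $j$, and empirical flow\\
$v^\nu,\ \beta^\nu,\ \Gamma_{t,\mu}(\nu)$ & value, feedback and flow of the best response to $\nu$\\
$\cS(t,\mu)$ & limit flows of the $n$-player equilibria from $(t,\mu)$\\
$\bar m(t,\mu)$ & largest mean-field equilibrium from $(t,\mu)$\\ \hline
\end{tabular}
\end{table}

\section{The problem setting}\label{setting}

Let $\mathcal P$ be the set of probability measures on $\R^k$, with the bounded Lipschitz metric
$$\dd(\mu,\mu')=\sup\{\langle\varphi,\mu-\mu'\rangle:\ |\varphi|\le1,\ \mathrm{Lip}\,\varphi\le1\}.$$
A \emph{flow} is a continuous map $m:[t,T]\to\mathcal P$, extended as a constant to $[0,t]$ when needed. Put $\DD_t(m,m')=\sup_{s\in[t,T]}\dd(m_s,m'_s)$.

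There are $n\ge2$ players. From the initial data $(t,\bx)$, the state of Player $j$ follows
$$dX^j_s=u^j_s\,ds+\sqrt\epsilon\,dB^j_s,\qquad X^j_t=x_j,$$
where the $B^j$ are independent Brownian motions in $\R^k$ started at time $t$. We write $m^n_s$ for the empirical measure of all the states, and $m^{n,j}_s$ for that of the players other than $j$. Thus $\dd(m^n_s,m^{n,j}_s)\le2/n$. The empirical measure of $\bx$ is $m_\bx$.

\subsection{Cost function}

Let $c(s,x,\mu)$ be the running cost and $g(x,\mu)$ the terminal cost. To treat them together, set $F(s,\cdot)=c(s,\cdot)$ for $s<T$ and $F(T,\cdot)=g$, and let $\lambda$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. For a flow $\nu$, put $F[\nu](s,x)=F(s,x,\nu_s)$. Player $j$ minimizes
$$J^j=\delta\log\E\,e^{C^j_t/\delta},\qquad C^j_s=\frac12\int_s^T|u^j_\sigma|^2d\sigma+\int_s^TF(\sigma,X^j_\sigma,m^{n,j}_\sigma)\,\lambda(d\sigma).$$
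The following conditions hold throughout. The symbol $\nabla$ refers to $x$.
\begin{itemize}
\item[(i)] $c$ and $g$ are continuous, and smooth in $x$. They and each of their $x$-derivatives are bounded, and Lipschitz in $\mu$ uniformly in the other variables.
\item[(ii)] $\nabla^2F+a_0I$ is nonnegative definite, for some $a_0>0$ with $a_0(T+T^2)\le1/4$.
\item[(iii)] $0<\epsilon\le\delta\le1$. We put $\theta=\epsilon/\delta$.
\end{itemize}
The dependence on $\mu$ may be arbitrarily strong. The letter $C$ denotes constants that depend only on $k$, $T$ and the bounds in (i) and (ii). \emph{They never depend on $n$, $\epsilon$ or $\delta$.}

By (ii) and the Cauchy--Schwarz inequality, for every path $\omega$ and flow $m$ the map
\begin{equation}\label{convex}
(y,u)\longmapsto a_0(T+1)|y|^2+\frac12\int_t^T|u|^2+\int_t^TF\Big(s,y+\int_t^su+\omega_s,m_s\Big)\lambda(ds)
\end{equation}
is convex. Let $K=1+(T+1)\sup|\nabla F|$. A control is admissible if $|u|\le K$ and it is progressively measurable for the filtration $(\mathcal F_s)$ of all the noises. The constraint will not bind. We write $\E_s$ for conditional expectation given $\mathcal F_s$.

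\begin{defi}
An open-loop Nash equilibrium is a profile of admissible controls in which each $u^j$ minimizes $J^j$, the control processes of the other players being fixed.
\end{defi}

Given an equilibrium, let $V^j(y)$ be the optimal cost of Player $j$ when her initial state is moved to $y$ and the process $m^{n,j}$ is kept. Her equilibrium cost is $V^j(x_j)$.

\begin{prop}\label{nash}
From every $(t,\bx)$ there is exactly one open-loop Nash equilibrium. It has the form $u^j_s=b^j(s,X_s)$, where $b^j$ is continuous, Lipschitz in space, and independent of the initial data. Moreover,
\begin{equation}\label{subgrad}
V^j(x_j+z)\ge V^j(x_j)-b^j(t,\bx)\cdot z-C|z|^2,\qquad z\in\R^k.
\end{equation}
\end{prop}

\begin{proof}
Define
$$Y^j_s=\E_se^{C^j_s/\delta},\qquad R^j_s=\E_s\Big[e^{C^j_s/\delta}\int_s^T\nabla F(\sigma,X^j_\sigma,m^{n,j}_\sigma)\lambda(d\sigma)\Big].$$
Costs are bounded, so $(Y^j,R^j)$ stays in a compact set $\mathcal Z=\{y_0\le Y\le1/y_0,\ |R|\le KY\}$. The derivative of $\E e^{C^j_t/\delta}$ with respect to $u^j$, in the direction $w$, is
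$$\frac1\delta\,\E\int_t^Te^{(C^j_t-C^j_s)/\delta}\,(Y^j_su^j_s+R^j_s)\cdot w_s\,ds.$$
By (\ref{convex}), $u^j$ is optimal if and only if $u^j=-R^j/Y^j$. Equilibria therefore correspond to the solutions with values in $\mathcal Z$ of a forward-backward equation for $(X,Y,R)$. Its terminal values are $e^{g/\delta}(1,\nabla g)$, and its drivers are
$$\delta^{-1}\big(\tfrac12|u^j|^2+c\big)Y^j,\qquad \delta^{-1}\big(\tfrac12|u^j|^2+c\big)R^j+Y^j\nabla c.$$
Extend $-R/Y$ from $\mathcal Z$ to a Lipschitz map bounded by $K$. Multiply the drivers by a smooth compactly supported function of $(Y^j,R^j)$, with values in $[0,1]$ and equal to $1$ on $\mathcal Z$. A solution of the modified equation is given by the formulas above with the cutoff inside the time integrals. It therefore stays in $\mathcal Z$, and the modification is inactive.

A forward-backward equation with constant nondegenerate diffusion, and with bounded coefficients that are Lipschitz in the forward and backward variables, has a unique solution. Its backward part is a fixed continuous function of $(s,X_s)$, Lipschitz in space \cite{Del}. This proves the first two assertions.

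Finally, $J^j+a_0(T+1)|y|^2$ is jointly convex in the initial state $y$ and the control. At equilibrium, the derivative of $J^j$ in the control is zero and its derivative in $y$ is $R^j_t/Y^j_t=-b^j(t,\bx)$. This gives (\ref{subgrad}).
\end{proof}

From now on $X$ is the equilibrium state. It is a Markov process, with laws $\PP_{t,\bx}$.

\subsection{Mean-field representation}

For a flow $\nu$, let $v^\nu$ solve the risk-sensitive Hamilton--Jacobi--Bellman equation of \cite{TZB}, which here reads
\begin{equation}\label{hjb}
\partial_sv+\frac\epsilon2\Delta v-\frac12|\nabla v|^2+\frac\theta2|\nabla v|^2+c(s,x,\nu_s)=0,\qquad v(T,x)=g(x,\nu_T).
\end{equation}
Put $\beta^\nu=-\nabla v^\nu$. Let $\Gamma_{t,\mu}(\nu)$ be the flow of laws of
\begin{equation}\label{ref}
d\bar X_s=\beta^\nu(s,\bar X_s)\,ds+\sqrt\epsilon\,dB_s,\qquad \bar X_t\sim\mu.
\end{equation}

\begin{defi}
A mean-field equilibrium from $(t,\mu)$ is a flow $m$ with $m=\Gamma_{t,\mu}(m)$.
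\end{defi}

In (\ref{hjb}) and (\ref{ref}) we also allow $\epsilon=0$, with $\theta\in(0,1]$ fixed. A superscript shows the value of $\epsilon$ when necessary.

Order $\R^k$ coordinatewise, and let $\one=(1,\dots,1)$. Write $\mu\preceq\mu'$ if $\langle\varphi,\mu\rangle\le\langle\varphi,\mu'\rangle$ for all bounded Lipschitz nondecreasing $\varphi$. Flows are ordered time by time. The next conditions are used only where stated.
\begin{itemize}
\item[(iv)] (Submodularity.) $\partial_{x_i}\partial_{x_l}F\le0$ for $i\ne l$, and $\nabla F(s,x,\mu')\le\nabla F(s,x,\mu)$ if $\mu\preceq\mu'$.
\item[(v)] (Harmful externality.) $F(s,x,\mu)\le F(s,x,\mu')$ if $\mu\preceq\mu'$.
\item[(vi)] (Differentiability in $\mu$.) There is a bounded measurable matrix $\Lambda(s,x,\mu,y)$, continuous in $(\mu,y)$, such that for all random vectors $Z$ and $w$ with $w$ bounded,
$$\frac d{dz}\nabla F(s,x,\mathcal L(Z+zw))=-\E\big[\Lambda(s,x,\mathcal L(Z+zw),Z+zw)\,w\big].$$
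\end{itemize}
Here $\mathcal L$ denotes the law. Under (iv) and (v), a higher population state hurts each player and also gives her a reason to raise her own state, as in a run.

\begin{prop}\label{det}
Let $\epsilon\in[0,1]$ and $\theta\in(0,1]$.

(a) We have $|\beta^\nu|\le K$. Each space derivative of $v^\nu$ is bounded and Lipschitz in $(s,\epsilon)$, uniformly in $\nu$ and $\theta$.

(b) With $G=\nabla F[\nu]-\nabla F[\nu']$, the difference $\alpha=\beta^{\nu'}-\beta^\nu$ solves
\begin{equation}\label{diff}
\partial_s\alpha+\frac\epsilon2\Delta\alpha+(1-\theta)\big[(\nabla\alpha)\beta^{\nu'}+(\nabla\beta^\nu)\alpha\big]+G=0,\qquad\alpha(T)=G(T).
\end{equation}
The function $\alpha(s,\cdot)$ and each of its space derivatives are bounded by a constant times $\int_s^T\dd(\nu_\sigma,\nu'_\sigma)\lambda(d\sigma)$, uniformly in $\epsilon$ and $\theta$.

(c) Under (iv), the off-diagonal entries of $\nabla\beta^\nu$ are nonnegative, and $G\ge0$ in (\ref{diff}) implies $\alpha\ge0$.
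\end{prop}

\begin{proof}
The function $v^\nu$ is the value of the risk-neutral problem
\begin{equation}\label{repr}
\inf_u\E\Big[\frac12\int|u|^2+\int F[\nu](s,Z_s)\lambda(ds)\Big],\qquad dZ=\sqrt{1-\theta}\,u\,ds+\sqrt\epsilon\,dB.
\end{equation}
Using one control from several initial points bounds $|\nabla v^\nu|$ by $K$ and bounds $\nabla^2v^\nu$ from above. Joint convexity, as in (\ref{convex}), bounds $\nabla^2v^\nu$ from below.

For $\epsilon>0$, all space derivatives are bounded, by the Cole--Hopf transformation (the equation is linear if $\theta=1$). Those of order $r\ge3$ solve a linear system whose zeroth-order coefficients involve only $\nabla^2v^\nu$, and whose source involves only $F$ and derivatives of $v^\nu$ of order below $r$. The maximum principle and induction give bounds independent of $\epsilon$, which pass to $\epsilon=0$. The equation then bounds the time derivatives. Subtracting two equations gives (\ref{diff}), and the same argument gives (b) and the dependence on $\epsilon$.

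If $Z$ and $Z'$ are controlled paths with the same noise, so are $Z\vee Z'$ and $Z\wedge Z'$, with the same total control cost. Under (iv), $v^\nu$ is therefore submodular in $x$. The system (\ref{diff}) is then cooperative, which gives (c).
\end{proof}

We let $N(z)=\max_i|z_i|$. When (iv) holds, $N$ may also denote $\max_iz_i^+$, and statements about $N$ are then made for both choices. If $dZ=u\,ds+\sqrt\epsilon\,dB$ and $\bar X$ solves (\ref{ref}) with the same noise, then
$$\frac d{ds}(Z-\bar X)=A_s(Z-\bar X)+u_s-\beta^\nu(s,Z_s),$$
where $A_s$ is an average of values of $\nabla\beta^\nu$. The fundamental matrix is bounded, and under (iv) its entries are nonnegative. Hence
\begin{equation}\label{compare}
N(Z_s-\bar X_s)\le CN(Z_t-\bar X_t)+C\int_t^sN\big(u_\sigma-\beta^\nu(\sigma,Z_\sigma)\big)\,d\sigma.
\end{equation}
It follows that $\Gamma_{t,\mu}(\nu)$ is $C$-Lipschitz in $(\mu,\nu)$, and nondecreasing in $(\mu,\nu)$ under (iv). It is also continuous in $(t,\epsilon)$, and its values form a relatively compact set when $\mu$ ranges over a compact set.

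\section{Risk-sensitive best response to a random mean field}\label{response}

In this section $\epsilon$ and $\delta$ are fixed and $n\to\infty$, possibly along a subsequence. Given a reference flow $\nu$, we measure the error of Player $j$ by
$$e^j(t,\bx)=b^j(t,\bx)-\beta^\nu(t,x_j),\qquad |e^j|\le2K.$$
With $v=v^\nu(t,\cdot)$, inequality (\ref{subgrad}) and Proposition~\ref{det} give
\begin{equation}\label{key}
-e^j\cdot z\le(V^j-v)(x_j+z)-(V^j-v)(x_j)+C|z|^2 .
\end{equation}

\subsection{Limit flows}

We say that $(t_n,\bx^n)$ converges to $(t,\mu)$ if $t_n\to t$ and $m_{\bx^n}\to\mu$. The drifts are bounded, so the laws of $m^n$ are then tight on $C([0,T];\mathcal P)$. Let $\cS(t,\mu)$ be the union of the supports of all their limit laws, over all such sequences. If $\cS(t,\mu)$ has one element, $m^n$ converges to it in probability. By the law of large numbers, every limit flow satisfies
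\begin{equation}\label{modulus}
\dd(m_s,m_{s'})\le C|s-s'|^{1/2}.
\end{equation}
So does every mean-field equilibrium.

The first estimate says that a nearly certain bound on the future population gives a bound on the present controls. The difficulty is that $m^n$ depends on each player's own noise.

\begin{prop}\label{forecast}
Let $t_n<T$, let $(m_{\bx^n})$ be tight, and let $D\ge0$. Suppose that under $\PP_{t_n,\bx^n}$,
\begin{equation}\label{hyp}
\Big(\sup_{s\ge t_n,\ y}N\big(\nabla F[\nu](s,y)-\nabla F[m^n](s,y)\big)-D\Big)^+\longrightarrow0\quad\text{in probability}.
\end{equation}
Then $\limsup_n\frac1n\sum_jN(e^j(t_n,\bx^n))\le CD$.
\end{prop}

\begin{proof}
See the Appendix.
\end{proof}

\begin{prop}\label{flows}
Let $\nu$ be a flow and $\nu'=\Gamma_{t,\mu}(\nu)$.

(a) If $\DD_t(m,\nu)\le D$ for all $m\in\cS(t,\mu)$, then $\dd(m_s,\nu'_s)\le CD(s-t)$ for all $m\in\cS(t,\mu)$ and $s\ge t$.

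(b) Under (iv), if $m\preceq\nu$ on $[t,T]$ for all $m\in\cS(t,\mu)$, then $m\preceq\nu'$ for all $m\in\cS(t,\mu)$.
\end{prop}

\begin{proof}
Use the first choice of $N$ for (a). Use the second choice, and $D=0$, for (b). Take data converging to $(t,\mu)$ and fix $\sigma\in(t,T)$.

Consider the expression in (\ref{hyp}), with $\sigma$ for $t_n$ and $CD$ for $D$. It is a bounded continuous function of $m^n$ that vanishes on $\cS(t,\mu)$. Its conditional expectation given $X_\sigma$ therefore tends to $0$ in probability. Hence
$$\Big(\frac1n\sum_jN(e^j(\sigma,X_\sigma))-CD\Big)^+\longrightarrow0\quad\text{in probability}.$$
Otherwise, as the laws of $m^n_\sigma$ are tight, we could choose deterministic values of $X_\sigma$ that contradict Proposition~\ref{forecast}.

Let $\bar X^j$ solve (\ref{ref}) from $(t_n,x^n_j)$ with the noise $B^j$. By (\ref{compare}) and dominated convergence,
$$\Big(\frac1n\sum_jN(X^j_s-\bar X^j_s)-CD(s-t)\Big)^+\longrightarrow0\quad\text{in probability}.$$
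The $\bar X^j$ are independent, and their empirical flow tends to $\nu'$. Testing against bounded Lipschitz functions, nondecreasing in case (b), finishes the proof.
\end{proof}

\subsection{A possible worst case is treated as certain}

\begin{prop}\label{fear}
Let $(t_n,\bx^n)$ be any data, $\kappa>0$ and $p\in(0,1]$. Suppose that, on $[t_n,T]\times\R^k$,
\begin{itemize}
\item $F[m^n]\le F[\nu]+\kappa$ with probability $1-o(1)$;
\item $F[m^n]\ge F[\nu]-\kappa$ on an event $\Omega_n$ of probability at least $p-o(1)$.
\end{itemize}
Then
$$\limsup_n\frac1n\sum_j|e^j(t_n,\bx^n)|\le C\sqrt{\kappa+\delta\log(2/p)}.$$
If $p=1$, then also $\limsup_n\max_j|V^j(x^n_j)-v^\nu(t_n,x^n_j)|\le(T+1)\kappa$.
\end{prop}

\begin{proof}
Let Player $j$ use any admissible control $u$ from $y$, with state $Z$. It\^o's formula and (\ref{hjb}) give
\begin{equation}\label{ito}
\frac12\int|u|^2+\int F[\nu](s,Z_s)\lambda(ds)=v^\nu(t_n,y)+\frac12\int|u-\beta^\nu|^2+\delta\log\mathcal E^j,
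\end{equation}
where $\mathcal E^j$ is the terminal value of the stochastic exponential of $\frac{\sqrt\epsilon}\delta\int\nabla v^\nu(s,Z_s)\cdot dB^j$. It has mean $1$, and its $L^2$ norm is bounded independently of $n$, $j$ and $u$.

Take $u=\beta^\nu(s,Z_s)$. Since $F$ is bounded, the first hypothesis gives
$$V^j(y)\le v^\nu(t_n,y)+(T+1)\kappa+o(1),$$
uniformly in $j$ and $y$. Next take the equilibrium controls. The second hypothesis gives
$$V^j(x^n_j)\ge v^\nu(t_n,x^n_j)-(T+1)\kappa-o(1)+\delta\log\E[\mathcal E^j1_{\Omega_n}].$$
If $p=1$, the last expectation tends to $1$ uniformly in $j$, which proves the second assertion.

In general, the variables $\mathcal E^j-1$ are orthogonal, because they are stochastic integrals against different Brownian motions. By Bessel's inequality, $\sum_j|\E[\mathcal E^j1_{\Omega_n}]-\PP(\Omega_n)|^2$ is bounded in $n$. Thus $\E[\mathcal E^j1_{\Omega_n}]\ge p/2$ for all but a bounded number of players. Whenever this holds, (\ref{key}) gives
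$$-e^j\cdot z\le2(T+1)\kappa+\delta\log(2/p)+o(1)+C|z|^2.$$
It remains to take $z=-e^j/(2C)$.
\end{proof}

\subsection{Contagion}

Fix $s\le T$ and a function $\phi:(\R^k)^n\to[0,1]$ with $|\phi(\bx)-\phi(\by)|\le\frac2n\sum_j|x_j-y_j|$. Let $\Phi(\tau,\bx)=\E\,\phi(\bar X_s)$, where the $\bar X^j$ are independent solutions of (\ref{ref}) from $(\tau,x_j)$. By (\ref{compare}), $|\nabla_{x_j}\Phi|\le A/n$ for a constant $A$ of the same kind as $C$.

\begin{prop}\label{contagion}
For each $\gamma>0$ there are $p\in(0,\frac12)$ and a decreasing bijection $\Psi:\R\to(0,1)$, depending only on $\gamma/K$, with the following property. Let $a\in\R$, and suppose that for all $\tau\in[t,s)$ and all $\by$,
\begin{equation}\label{trigger}
\PP_{\tau,\by}(\phi(X_s)\le a)\ge p\quad\Longrightarrow\quad\frac1n\sum_j|e^j(\tau,\by)|\le\gamma .
\end{equation}
If $\Phi(t,\bx)+2A\gamma(s-t)\le a-\kappa$, then
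$$\PP_{t,\bx}(\phi(X_s)>a)\le2\Big[1-\Psi\Big(-\frac{n\gamma\kappa}{\epsilon A}\Big)\Big].$$
\end{prop}

\begin{proof}
Take an integer $q>1+K^2/\gamma^2$ and put $H(\pi)=1-\pi-(1-\pi)^q$. This function is positive on $(0,1)$, vanishes at $0$ and $1$, and satisfies $H'\ge-1$. Choose $p$ so that $H'\ge K^2/\gamma^2$ on $[0,2p]$. Let $\Psi$ solve $\Psi'=-H(\Psi)$ with $\Psi(0)=p$. Define
$$z_\tau=\frac{n\gamma}{\epsilon A}\big[\Phi(\tau,X_\tau)-a+2A\gamma(s-\tau)\big],\qquad\pi_\tau=\E_\tau\Psi(z_s).$$

The function $\Phi$ solves the backward Kolmogorov equation of $\bar X$. Put $w_j=n\nabla_{x_j}\Phi/A$ and $\bar w^2=\frac1n\sum_j|w_j|^2$, so that $|w_j|\le1$. Then $dz=\mathsf b\,d\tau+\sigma\cdot dB$, with
$$\mathsf b=\frac{n\gamma}\epsilon\Big[\frac1n\sum_jw_j\cdot e^j-2\gamma\Big],\qquad|\sigma|^2=\frac{n\gamma^2}\epsilon\,\bar w^2.$$
We claim that
\begin{equation}\label{drift}
\mathsf b\le\tfrac12H'(\pi_\tau)|\sigma|^2 .
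\end{equation}
Since $\Psi(z_s)<p$ on $\{\phi(X_s)>a\}$, we have $\pi_\tau\le\PP(\phi(X_s)\le a\mid\mathcal F_\tau)+p$. If $\pi_\tau\ge2p$, then (\ref{trigger}) applies and gives $\mathsf b\le-n\gamma^2/\epsilon\le-|\sigma|^2$. If $\pi_\tau<2p$, we use
$$\mathsf b\le\frac{n\gamma}\epsilon(2K\bar w-2\gamma)\le\frac{K^2}{2\gamma^2}|\sigma|^2 .$$
This proves (\ref{drift}) in both cases.

For fixed $n$ the process $z$ is bounded, so the martingale $\pi$ stays in a compact subset of $(0,1)$. Write $d\pi=-H(\pi)\,\xi\cdot dB$. Then $\int\xi\cdot dB$ is a BMO martingale. By It\^o's formula, the bounded process $\zeta=\Psi^{-1}(\pi)$ satisfies
$$d\zeta=\tfrac12H'(\pi)|\xi|^2d\tau+\xi\cdot dB,\qquad\zeta_s=z_s.$$
By (\ref{drift}), $\zeta-z$ is the sum of a nondecreasing process and
$$\int(\xi-\sigma)\cdot\Big(dB+\tfrac12H'(\pi)(\xi+\sigma)\,d\tau\Big).$$
The stochastic exponential of a continuous BMO martingale is uniformly integrable \cite{Kaz}. By Girsanov's theorem, $\zeta-z$ is therefore a bounded submartingale under an equivalent measure. It ends at $0$, so $\zeta_t\le z_t$. Hence $\pi_t\ge\Psi(-n\gamma\kappa/(\epsilon A))$. To conclude, note that $1-\pi_t\ge(1-p)\PP(\phi(X_s)>a)$.
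\end{proof}

\section{Selection of a risk-sensitive mean-field equilibrium}\label{selection}

\begin{defi}\label{field}
Let $m^*$ be a mean-field equilibrium from $(0,\mu_0)$. An $(L,r_0)$-field around $m^*$ assigns to each $(t,\mu)$ with $\dd(\mu,m^*_t)<r_0$ a mean-field equilibrium $M(t,\mu)$ from $(t,\mu)$, in such a way that
\begin{itemize}
\item $M(t,m^*_t)=m^*$ on $[t,T]$;
\item $\DD_t(M(t,\mu),M(t,\mu'))\le L\,\dd(\mu,\mu')$;
\item $M(s,M(t,\mu)_s)=M(t,\mu)$ on $[s,T]$, whenever $s\ge t$ and both sides are defined.
\end{itemize}
The field is dominant if $F[m]\le F[M(t,\mu)]$ on $[t,T]\times\R^k$ for all such $(t,\mu)$ and all $m\in\cS(t,\mu)$.
\end{defi}

\begin{thm}\label{general}
Assume (i) and (ii). For all $L\ge1$ and $r_0\in(0,1]$ there is $\delta_0\in(0,1]$ with the following property. If $0<\epsilon\le\delta\le\delta_0$ and $m^*$ has a dominant $(L,r_0)$-field, then $\cS(0,\mu_0)=\{m^*\}$.
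\end{thm}

\begin{proof}
\emph{Step 1: constants.} Put $\gamma=r_0/(32ATL)$, and let $p$ be given by Proposition~\ref{contagion}. For a small time step $h$ that divides $T$, put
$$a=8A\gamma h=\frac{r_0h}{4TL},\qquad\omega=La+C\sqrt h .$$
Choose first $h$ and then $\delta_0$ so small that, with the constants $C$ met below,
\begin{equation}\label{choice}
\omega<r_0/2,\qquad CLh<1,\qquad C\sqrt{L\omega+\delta_0\log(2/p)}<\gamma .
\end{equation}
This is possible because $\gamma$ and $p$ do not depend on $h$, $\epsilon$ or $\delta$.

\emph{Step 2: the induction.} Define the open sets
$$O_t=\Big\{\mu:\ \dd(\mu,m^*_t)<r_0,\ \ \DD_t(M(t,\mu),m^*)<\frac{r_0}4\Big(1+\frac tT\Big)\Big\}.$$
We prove that $\cS(t,\mu)=\{M(t,\mu)\}$ for all $\mu\in O_t$, for $t=T,T-h,\dots,0$ in turn. The case $t=T$ is trivial. Assume the claim at $s=t+h$. Then, for $\tau\le s$ and any $\mu'$,
\begin{equation}\label{markov}
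m\in\cS(\tau,\mu'),\quad m_s\in O_s\quad\Longrightarrow\quad m=M(s,m_s)\text{ on }[s,T].
\end{equation}
For $\tau=s$ this is the induction hypothesis. For $\tau<s$, let $\chi\ge0$ be bounded and continuous, with support in $O_s$. The mean of $\chi(m^n_s)\DD_s(m^n,M(s,m^n_s))$ under $\PP_{s,\by}$ tends to $0$ along every convergent sequence of data, hence uniformly for $m_\by$ in compact sets. By tightness and the Markov property, it also tends to $0$ along data converging to $(\tau,\mu')$. This continuous functional therefore vanishes on $\cS(\tau,\mu')$, which gives (\ref{markov}).

Fix $\mu\in O_t$ and take $\nu=M(t,\mu)$ as the reference flow. By the choice of $a$, the closed ball of radius $a$ around $\nu_s$ lies in $O_s$. Let $(t_n,\bx^n)$ converge to $(t,\mu)$.

\emph{Step 3: the target.} Let $\bar m^n$ be the empirical flow of independent solutions of (\ref{ref}) from these data. The measures $\E\bar m^n_s$ are tight. Choose radii $R_i$, $i\ge1$, with $R_{i+1}\ge R_i+1$, outside which these measures have mass at most $2^{-i}a/4$. The function $\psi(x)=\sum_i\min\{1,(|x|-R_i)^+\}$ is $1$-Lipschitz, tends to infinity, and satisfies $\E\langle\psi,\bar m^n_s\rangle\le a/4$. Set
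$$\phi(\bx)=\min\{1,\ \dd(m_\bx,\nu_s)+\langle\psi,m_\bx\rangle\}.$$
Since $\bar m^n\to\Gamma_{t,\mu}(\nu)=\nu$, for large $n$ we have
\begin{equation}\label{margin}
\Phi(t_n,\bx^n)+2A\gamma(s-t_n)\le a-a/4 .
\end{equation}

\emph{Step 4: condition (\ref{trigger}) holds on $[t_n,s)$ for large $n$.} Suppose that it fails at points $(\tau_n,\by^n)$ along a subsequence. From these points, $\langle\psi,m^n_s\rangle\le a$ with probability at least $p$, because $a<1$. The average displacement of the players has mean at most $C$, so $\langle\psi,m_{\by^n}\rangle\le a+C/p$. We may therefore assume that $(\tau_n,\by^n)$ converges to some $(\tau,\mu')$ with $\tau\in[t,s]$, and that the laws of $m^n$ converge to a law $\Pi$. Then $\Pi(\dd(m_s,\nu_s)\le a)\ge p$.

Let $m$ be in the support of $\Pi$, with $\dd(m_s,\nu_s)\le a$. By (\ref{markov}) on $[s,T]$ and (\ref{modulus}) on $[\tau,s]$, we have $\DD_\tau(m,\nu)\le\omega$. Consequently $F[m]\ge F[\nu]-C\omega$ on $[\tau,T]$, with $\Pi$-probability at least $p$.

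The same bound gives $\dd(\mu',\nu_\tau)\le\omega<r_0/2$. Hence $M(\tau,\mu')$ is defined and lies within $L\omega$ of $\nu$. By dominance, $F[m]\le F[\nu]+CL\omega$ on $[\tau,T]$ for every $m$ in the support of $\Pi$.

Proposition~\ref{fear} now applies, with $\kappa=2CL\omega$. By (\ref{choice}), it gives $\limsup\frac1n\sum_j|e^j(\tau_n,\by^n)|<\gamma$. This is a contradiction.

\emph{Step 5: conclusion.} By (\ref{margin}) and Proposition~\ref{contagion}, $\PP_{t_n,\bx^n}(\dd(m^n_s,\nu_s)\le a)\to1$. The sequence of data was arbitrary. By (\ref{markov}), every $m\in\cS(t,\mu)$ thus equals $M(s,m_s)$ on $[s,T]$.

Let $D$ be the supremum of $\DD_t(m,\nu)$ over $\cS(t,\mu)$. Proposition~\ref{flows}(a) gives $\dd(m_\sigma,\nu_\sigma)\le CDh$ on $[t,s]$. The Lipschitz property of the field gives the bound $CLDh$ on $[s,T]$. Hence $D\le CLhD$, and $D=0$ by (\ref{choice}).
\end{proof}

The last step adapts the short-interval uniqueness argument for forward-backward equations \cite{Del}.

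Our first application needs no order structure. It describes a regime, such as a default, in which the costs are as high as they can be. If that regime is self-fulfilling, it occurs.

\begin{thm}\label{sat}
Assume (i) and (ii), and fix $\theta\in(0,1]$. Let $m^0$ be a mean-field equilibrium from $(0,\mu_0)$ for $\epsilon=0$. Suppose that $F(s,x,\mu)\le F(s,x,m^0_s)$ for all $(s,x,\mu)$, and that for some $r>0$ equality holds whenever $\dd(\mu,m^0_s)<r$. Then, for all small $\delta$ and $\epsilon=\theta\delta$, the flow $m^\epsilon=\Gamma^\epsilon_{0,\mu_0}(m^0)$ is a mean-field equilibrium. The empirical flow of the open-loop Nash equilibrium from $(0,\bx^n)$ converges to it in probability whenever $m_{\bx^n}\to\mu_0$.
\end{thm}

\begin{proof}
Put $M(t,\mu)=\Gamma^\epsilon_{t,\mu}(m^0)$. This family has the three properties in Definition~\ref{field} around $m^\epsilon$, with $L\ge1$ independent of $\epsilon$. Let $r_0=\min\{1,r/(2L)\}$. For small $\epsilon$ we have $\DD_0(m^\epsilon,m^0)<r/2$. If $\dd(\mu,m^\epsilon_t)<r_0$, it follows that $F[M(t,\mu)]=F[m^0]$ on $[t,T]$. So $M(t,\mu)$ is an equilibrium and the field is dominant. Theorem~\ref{general} applies.
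\end{proof}

\section{Submodular games}\label{sub}

The existence of a largest equilibrium by monotone iteration is classical; see \cite{MR}, and \cite{DFFN} for risk-neutral mean field games. We include the short argument in the form we need.

\begin{prop}\label{largest}
Assume (iv), and let $\epsilon\in[0,1]$. From every $(t,\mu)$ there is a mean-field equilibrium $\bar m(t,\mu)$ that dominates every flow $m$ with $m\preceq\Gamma_{t,\mu}(m)$. It is nondecreasing in $\mu$, and $\bar m(s,\bar m(t,\mu)_s)=\bar m(t,\mu)$ on $[s,T]$. Under (iii), every $m\in\cS(t,\mu)$ satisfies $m\preceq\bar m(t,\mu)$.
\end{prop}

\begin{proof}
Let $\nu^0$ be the flow from $(t,\mu)$ with constant drift $K\one$, and put $\nu^{i+1}=\Gamma_{t,\mu}(\nu^i)$. The flow $\nu^0$ dominates the range of $\Gamma_{t,\mu}$, so the sequence decreases. By compactness and continuity it converges to an equilibrium $\bar m$. If $m\preceq\Gamma_{t,\mu}(m)$, then $m\preceq\nu^i$ for all $i$, by induction. This gives maximality, and monotonicity in $\mu$ follows. All limit flows are dominated by $\nu^0$, and hence by every $\nu^i$, by Proposition~\ref{flows}(b).

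Let $\tilde m$ equal $\bar m$ on $[t,s]$ and $\bar m(s,\bar m_s)$ on $[s,T]$. The restriction of $\bar m$ to $[s,T]$ is an equilibrium, so $\tilde m\succeq\bar m$. Thus $\Gamma_{t,\mu}(\tilde m)\succeq\bar m=\tilde m$ on $[t,s]$. On $[s,T]$, monotonicity in the initial law gives $\Gamma_{t,\mu}(\tilde m)\succeq\Gamma_{s,\bar m_s}(\tilde m)=\tilde m$. By maximality, $\tilde m=\bar m$.
\end{proof}

Fix $\theta\in(0,1]$. Let $\mathcal O_\theta$ be the set of $\mu_0$ for which there are $L\ge1$ and $r_0,\epsilon_0\in(0,1]$ such that $\bar m^\epsilon$ is an $(L,r_0)$-field around $\bar m^\epsilon(0,\mu_0)$ for every $\epsilon\in[0,\epsilon_0]$.

\begin{prop}\label{generic}
Assume (iv) and (vi). The set $\mathcal O_\theta$ is open. For every $\mu\in\mathcal P$, it contains the translate of $\mu$ by $z\one$ for Lebesgue-almost every $z\in\R$. In particular it is dense.
\end{prop}

\begin{proof}
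See the Appendix.
\end{proof}

\begin{thm}\label{main}
Assume (i), (ii) and (iv)--(vi), and fix $\theta\in(0,1]$. For every $\mu_0$ in the open dense set $\mathcal O_\theta$ there is $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, $\epsilon=\theta\delta$ and $\bar m=\bar m^\epsilon(0,\mu_0)$. Whenever $m_{\bx^n}\to\mu_0$, the open-loop Nash equilibria from $(0,\bx^n)$ satisfy
$$\DD_0(m^n,\bar m)\to0\ \text{ in probability},\qquad\max_j\big|J^j-v^{\bar m}(0,x^n_j)\big|\to0 .$$
The limit is the worst equilibrium for every player: $v^{\bar m}\ge v^m$ on $[0,T]\times\R^k$ for every mean-field equilibrium $m$ from $(0,\mu_0)$.
\end{thm}

\begin{proof}
The field $\bar m^\epsilon$ has constants $L$ and $r_0$ that do not depend on $\epsilon\le\epsilon_0$. It is dominant, by Proposition~\ref{largest} and (v). Theorem~\ref{general} gives the convergence of $m^n$. Proposition~\ref{fear}, with $p=1$ and $\kappa$ arbitrarily small, gives the convergence of the costs. The last assertion follows from $m\preceq\bar m$, condition (v) and (\ref{repr}).
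\end{proof}

If the costs decrease with the population state, the reflection $x\mapsto-x$ gives the same theorem for the smallest equilibrium, which is then the worst one.

\section{Illustration}\label{illus}

Let $k=1$ and $c=0$, fix $\theta\in(0,1]$, and put $q(\mu)=\langle\tanh,\mu\rangle$. With $a_0$ as in (ii) and $\ell>0$, consider the two terminal costs
$$g_\pm(x,\mu)=a_0\tanh\big(\ell\,q(\mu)\big)\,(\pm1-\tanh x).$$
Both satisfy (i), (ii), (iv) and (vi). The cost $g_+$ increases with $\mu$ and $g_-$ decreases with $\mu$. Their difference depends on $\mu$ alone, so the two games have the same mean-field equilibria and the same equilibrium feedbacks.

For large $\ell$ there are several equilibria. Indeed, the best response to the terminal cost $-\frac{a_0}2\tanh x$ has a strictly positive drift. From the origin and with $\epsilon=0$, it ends with $q=2q_0$ for some $q_0>0$. Choose $\ell$ so that $\tanh(\ell q_0)\ge\frac12$. For small $\epsilon$ and $\mu_0$ near the point mass at the origin, the flow $m$ of this response has $q(m_T)\ge q_0$. Hence $m\preceq\Gamma_{0,\mu_0}(m)$, and the largest equilibrium ends with $q\ge q_0$. By symmetry, the smallest ends with $q\le-q_0$.

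Take $\mu_0$ in this neighborhood and in the open dense sets of both games, and let $\delta$ be small. By Theorem~\ref{main}, the $n$-player game with $g_+$ converges to the largest equilibrium, and the game with $g_-$ converges to the smallest. So no rule that depends only on the mean-field best-response map can predict the limit.

Risk aversion is essential here. For risk-neutral players, $g_+-g_-$ adds to $J^j$ a quantity that $u^j$ does not affect. The two $n$-player games then have identical open-loop equilibria, and selection of the worst equilibrium must fail for at least one of them.

\section{Concluding remarks}\label{concl}

The risk-sensitive mean field system accounts for the risk in a player's own state and omits the risk in the empirical measure. We have shown that the omitted risk determines which solution is played. In the two classes of Theorems~\ref{sat} and~\ref{main}, with open-loop play and small risk tolerance in the large deviation scaling, it leads the population to the worst equilibrium.

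Our results do not cover feedback Nash equilibria. There a player near the frontier also tries to influence the others, and (\ref{subgrad}) is not available. Risk-seeking players may be expected to select the best equilibrium, but their cost is not convex and Proposition~\ref{nash} does not apply. The range $\theta>1$, mean-field terms in the dynamics, and the selection rule at moderate risk aversion are also not treated here.

\appendix

\begin{proof}[Proof of Proposition~\ref{forecast}]
We compare $V^j$ with the value of a discrete-time problem in which the player's noise is independent of the population. In this proof the symbols $O(\cdot)$ and $o(\cdot)$ may depend on $\epsilon$ and $\delta$, while $C$ still does not.

\emph{Step 1: discretization.} Fix a large integer $Q$. Put $h=(T-t_n)/Q$, $s_l=t_n+lh$, and
$$f_l(y)=\int_{(s_{l-1},s_l]}F(s,y,m^n_s)\lambda(ds),\qquad\xi^j_l=\frac{B^j_{s_{l+1}}-B^j_{s_l}}{\sqrt h}.$$
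Let $\mathcal Iw(y)=\min_z\{w(z)+|z-y|^2/(2h)\}$. Starting from $V^j_Q=W_Q=0$, define
\begin{align*}
V^j_l&=\mathcal I\Big[\delta\log\E_{s_l}\exp\tfrac1\delta(V^j_{l+1}+f_{l+1})(\,\cdot+\sqrt{\epsilon h}\,\xi^j_l)\Big],\\
W_l&=\mathcal I\Big[\delta\log\E_{s_l}\exp\tfrac1\delta(W_{l+1}+f_{l+1})(\,\cdot+\sqrt{\epsilon h}\,\xi)\Big],
\end{align*}
where $\xi$ is a standard Gaussian vector independent of all the noises. These random functions, and those to which $\mathcal I$ is applied, are uniformly bounded and $K$-Lipschitz. The minimizers therefore satisfy $|z-y|\le Kh$. Note that $W_l$ does not depend on $j$, and that $V^j_0$ and $W_0$ are deterministic.

By dynamic programming, $V^j_0$ is the value of Player $j$ when controls are constant on each step and the state cost is $\sum_lf_l(Z_{s_l})$, where $Z$ is her state. Such controls are admissible in the original problem. Conversely, replace any admissible control by $0$ on the first step, and on each later step by its average over the preceding one. This does not increase the control cost. In both comparisons, the states at which $F(s,\cdot)$ is evaluated differ by at most $Kh+\sqrt\epsilon|B^j_{s_l}-B^j_s|$ for $s\in(s_{l-1},s_l]$. All costs are bounded, so
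\begin{equation}\label{a1}
\sup_{j,y}|V^j(y)-V^j_0(y)|\le\varepsilon_Q+O(1/n),\qquad\varepsilon_Q\to0\text{ as }Q\to\infty .
\end{equation}

\emph{Step 2: most players do not affect the population.} For fixed $Q$ and every $R$, we claim that
\begin{equation}\label{a2}
\frac1n\sum_j\E\sup_{|y|\le R}|V^j_l(y)-W_l(y)|\longrightarrow0 .
\end{equation}
This is trivial for $l=Q$. Assume it for $l+1$, and put $\mathcal W=\exp\frac1\delta(W_{l+1}+f_{l+1})$. By the induction hypothesis and the Gaussian tail bound, we may replace $V^j_{l+1}$ by $W_{l+1}$ in the definition of $V^j_l$. All the functions are equi-Lipschitz, the exponentials are bounded away from $0$, and $\mathcal I$ is nonexpansive with range of dependence $Kh$. It thus suffices to prove, for each $y$, that
\begin{equation}\label{a3}
\frac1n\sum_j\E\big|\E_{s_l}\mathcal W(y+\sqrt{\epsilon h}\,\xi^j_l)-\E_{s_l}\mathcal W(y+\sqrt{\epsilon h}\,\xi)\big|\longrightarrow0 .
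\end{equation}
Partition a large ball into finitely many small cells $P_i$. Up to an error that is small uniformly in $n$ and $j$, we may replace $\mathcal W(y+\sqrt{\epsilon h}\,\cdot)$ by $\sum_i\mathcal W_i1_{P_i}$, where the $\mathcal W_i$ are bounded random variables that do not depend on $j$. Given $\mathcal F_{s_l}$, the variables $1_{P_i}(\xi^j_l)-\PP(\xi\in P_i)$, $j\le n$, are orthogonal and have norm at most $1$. Bessel's inequality gives
$$\sum_j\big|\E_{s_l}\big[\mathcal W_i\big(1_{P_i}(\xi^j_l)-\PP(\xi\in P_i)\big)\big]\big|^2\le\E_{s_l}\mathcal W_i^2 .$$
This proves (\ref{a3}), and so (\ref{a2}).

\emph{Step 3: the gradient of $W_0$.} Gradients of Lipschitz functions are understood almost everywhere. Define $f^\nu_l$ as $f_l$, with $\nu$ in place of $m^n$. Put $v_l=v^\nu(s_l,\cdot)$ for $l<Q$, $v_Q=0$, and $\rho_l=\nabla v_l-\nabla W_l$. For a given $l<Q$, set
$$\hat v=v_{l+1}+f^\nu_{l+1},\qquad\hat w=\delta\log\E_{s_l}\exp\tfrac1\delta(W_{l+1}+f_{l+1}).$$
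In every case $\hat v=v^\nu(s_{l+1},\cdot)+\int_{s_l}^{s_{l+1}}c(s,\cdot,\nu_s)\,ds$. By (\ref{hjb}) and Proposition~\ref{det}(a),
\begin{equation}\label{a4}
\big(I+(1-\theta)h\nabla^2\hat v\big)\nabla v_l=\nabla\hat v+\frac{\epsilon h}2\Delta\nabla\hat v+O(h^2).
\end{equation}

Let $W_l$ be differentiable at $y$, with gradient $P$. The minimizer in $\mathcal I$ is then $z=y-hP$. Let $Z$ have the Gaussian law with mean $z$ and covariance $\epsilon hI$, tilted by $e^{\hat w/\delta}$, and write $\tilde\E$ for its expectation. The first-order condition and Gaussian integration by parts give
$$P=\tilde\E\nabla\hat w(Z),\qquad\tilde\E Z=z+\theta hP=y-(1-\theta)hP.$$
Since $\hat w$ is $K$-Lipschitz, the density of the tilt at $z+\sqrt{\epsilon h}\,\xi$ is $\exp O(\sqrt h(1+|\xi|))$. Hence
$$\tilde\E(Z-y)^{\otimes2}=\epsilon hI+O(h^{3/2}),\qquad\tilde\E|Z-y|^3=O(h^{3/2}).$$
Expand $\nabla\hat v(Z)$ around $y$ and use (\ref{a4}). The result is
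$$\big(I+(1-\theta)h\nabla^2\hat v(y)\big)\rho_l(y)=\tilde\E\big[\nabla\hat v(Z)-\nabla\hat w(Z)\big]+O(h^{3/2}).$$
For large $Q$, the inverse of the matrix on the left has $\ell^\infty$ operator norm at most $1+Ch$. Under (iv) its entries are nonnegative, because $\nabla^2\hat v$ has nonpositive off-diagonal entries and $\theta\le1$. For either choice of $N$, we obtain
$$\sup N(\rho_l)\le(1+Ch)\sup N(\nabla\hat v-\nabla\hat w)+O(h^{3/2}).$$

At each point, $\nabla\hat v-\nabla\hat w$ is a conditional average of $\rho_{l+1}+\nabla f^\nu_{l+1}-\nabla f_{l+1}$, with weights bounded independently of $n$. Suppose that the supremum of $N$ over this bounded field is at most a deterministic number plus a term that tends to $0$ in probability. By convexity of $N$, the same then holds for the average, with the same number. Backward induction and (\ref{hyp}) now give
\begin{equation}\label{a5}
\limsup_n\ \sup_yN\big(\nabla v^\nu(t_n,y)-\nabla W_0(y)\big)\le CD+O(Q^{-1/2}).
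\end{equation}

\emph{Step 4: conclusion.} Fix $\eta\in(0,1)$. In (\ref{key}), let $z$ range over $-\eta$ times the coordinate vectors, and also over their opposites for the first choice of $N$. For $|x^n_j|\le R-1$ we get
$$N(e^j)\le\sup N(\rho_0)+\frac2\eta\sup_{|y|\le R}|V^j-W_0|+C\eta .$$
For the other players use $|e^j|\le2K$; by tightness, their proportion is uniformly small for large $R$. Average over $j$ and apply (\ref{a1}), (\ref{a2}) and (\ref{a5}). Letting $n\to\infty$, then $R\to\infty$, then $Q\to\infty$, and finally $\eta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{generic}]
If $\mu_0\in\mathcal O_\theta$ with constants $(L,r_0,\epsilon_0)$, then every law within $r_0/(2L)$ of $\mu_0$ belongs to $\mathcal O_\theta$, with constants $(L,r_0/2,\epsilon_0)$. So the set is open. For the rest we show that, for almost every translate, the linearized system has only the trivial solution on every interval $[t,T]$. This is the notion of stability introduced for potential games in \cite{BC}.

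\emph{Step 1: choice of the translate.} Take $\epsilon=0$ and $Z\sim\mu$. Let $m^z$ be the largest equilibrium from $\mathcal L(Z+z\one)$ at time $0$, and let $X^z$ be its trajectory from $Z+z\one$. By Propositions~\ref{det} and~\ref{largest}, the flows $m^z$, their feedbacks and the trajectories $X^z$ are nondecreasing in $z$. The finite nondecreasing function
$$\Theta(z)=\E\int_0^T\one\cdot(X^z_s-Z)\,\lambda(ds)$$
is differentiable almost everywhere. We prove that each point of differentiability gives a law in $\mathcal O_\theta$. We may assume that this point is $z=0$, and we write $m^*,\beta^*,X^*$ for the corresponding objects. As $z\downarrow0$,
$$\int\dd(m^z_s,m^*_s)\lambda(ds)\le\Theta(z)-\Theta(0)=O(z).$$
By Proposition~\ref{det}(b) and (\ref{compare}), it follows that $\DD_0(m^z,m^*)=O(z)$.

\emph{Step 2: linearization.} For $\eta\in[0,1]$, let
$$F^\eta(s,x,\mu')=\eta F(s,x,\mu')+(1-\eta)F(s,x,m^*_s).$$
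These costs satisfy (i), (ii), (iv) and (vi) with the same bounds. Each has $m^*$ as an equilibrium when $\epsilon=0$. Consider on $[t,T]$ the linear system
\begin{equation}\label{lin}
\begin{aligned}
&\dot w_s=\nabla\beta^*(s,X^*_s)\,w_s+\alpha(s,X^*_s),\qquad w_t=\chi\one,\\
&\partial_s\alpha+(1-\theta)\big[(\nabla\alpha)\beta^*+(\nabla\beta^*)\alpha\big]+G=0,\qquad\alpha(T)=G(T),\\
&G(s,x)=\eta\,\E\big[\Lambda(s,x,m^*_s,X^*_s)\,w_s\big],
\end{aligned}
\end{equation}
where $\chi\in\{0,1\}$. The value $X^*_t$ determines the whole trajectory $X^*$, so solutions for different $t$ can be compared on one probability space.

This system arises as follows. Let $(t_i,\epsilon_i,\eta_i)\to(t,0,\eta)$ and $0<z_i\to0$. Let $m^i$ and $\tilde m^i$ be equilibria on $[t_i,T]$ for $(\epsilon_i,F^{\eta_i})$, with feedbacks $\beta^i$ and $\tilde\beta^i$. Assume that both converge to $m^*$ and that $\DD_{t_i}(m^i,\tilde m^i)=O(z_i)$. Let $X^i$ be a trajectory of $m^i$. Let $\tilde X^i$ have the same noise, the feedback $\tilde\beta^i$, and the initial state $X^i_{t_i}+\chi z_i\one$. Assume that the flow of $\tilde X^i$ is within $o(z_i)$ of $\tilde m^i$.

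By Skorokhod's representation, we may suppose that $X^i\to X^*$ uniformly in probability. By Proposition~\ref{det}, $\beta^i$ and $\tilde\beta^i$ tend to $\beta^*$ together with their space derivatives. The quotients $\alpha^i=(\tilde\beta^i-\beta^i)/z_i$ and their space derivatives are bounded and, by (\ref{diff}), equi-Lipschitz in time. Along a subsequence they converge locally uniformly, with their space derivatives, to some $\alpha$.

The quotients $w^i=(\tilde X^i-X^i)/z_i$ are bounded, by (\ref{compare}). They converge uniformly in probability to the solution $w$ of the first equation in (\ref{lin}). By (vi), the sources in (\ref{diff}), divided by $z_i$, converge pointwise and boundedly to $G$. Hence $(\alpha,w)$ is a bounded solution of (\ref{lin}).

\emph{Step 3: the homogeneous system has only the zero solution.} Apply Step 2 to $m^*$ and $m^{z_i}$, with $t_i=\epsilon_i=0$ and $\eta_i=\chi=1$. This gives a bounded solution $(\alpha^+,w^+)$ on $[0,T]$ with $\alpha^+\ge0$. The off-diagonal entries of $\nabla\beta^*$ are nonnegative, so $w^+\ge e^{-CT}\one$.

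Now let $(\alpha,w)$ be a bounded solution with $\chi=0$, for any $t$ and $\eta$. Let $\varrho\ge0$ be the least number such that $-\varrho w^+\le w\le\varrho w^+$ on $[t,T]$ almost surely. Then $\varrho w^+\pm\eta w\ge0$. By (iv) and (vi), the map $w_s\mapsto\E[\Lambda w_s]$ preserves nonnegativity. The second equation in (\ref{lin}) is cooperative, so $\varrho\alpha^+\pm\alpha\ge0$. The first equation then yields
$$\varrho w^+_s\pm w_s\ge e^{-CT}\varrho\,w^+_t\ge e^{-2CT}\varrho\,\one .$$
Since $w^+$ is bounded, minimality forces $\varrho=0$. Thus $w=0$.

\emph{Step 4: a Lipschitz estimate.} There are $L\ge1$ and $r_1,\epsilon_1>0$ such that
\begin{equation}\label{lip}
\DD_t(m,\tilde m)\le L\,\dd(m_t,\tilde m_t)
\end{equation}
for all $t$, $\eta$ and $\epsilon\in[0,\epsilon_1]$, and all equilibria $m,\tilde m$ for $(\epsilon,F^\eta)$ on $[t,T]$ that lie within $r_1$ of $m^*$.

Otherwise there are pairs converging to $m^*$, with $\epsilon_i\to0$, whose initial distance is $o(z_i)$, where $z_i=\DD_{t_i}(m^i,\tilde m^i)$. Step 2 applies with $\chi=0$, because $\Gamma$ is Lipschitz in the initial law. By Step 3, $\E\sup_s|w^i_s|\to0$ along a subsequence. But the definition of $z_i$ gives $\E\sup_s|w^i_s|\ge1-o(1)$, a contradiction.

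\emph{Step 5: the largest equilibria stay near $m^*$.} Let $\epsilon_i\to0$, $t_i\to t$ and $\mu_i\to m^*_t$. Let $\eta(\cdot)$ be a continuous function with values in $[0,1]$, equal to $1$ on $[0,r_1/2]$ and to $0$ on $[r_1,\infty)$. Map a flow $m$ to the flow of the best response to $m$ from $(t_i,\mu_i)$, for the noise $\epsilon_i$ and the cost $F^\eta$ with $\eta=\eta(\DD_{t_i}(m,m^*))$. This map is continuous and has relatively compact range. By Schauder's theorem it has a fixed point $m^i$.

Any limit point $m$ of $(m^i)$ is an equilibrium from $(t,m^*_t)$ for $(0,F^\eta)$, with $\eta=\eta(\DD_t(m,m^*))$. If $\eta=0$, then $m=m^*$ directly. If $\eta>0$, then $m=m^*$ by (\ref{lip}). Hence $m^i\to m^*$, and for large $i$ the flow $m^i$ is an equilibrium for $F$ itself. So $m^i\preceq\bar m^{\epsilon_i}(t_i,\mu_i)$.

Any limit point of $\bar m^{\epsilon_i}(t_i,\mu_i)$ is therefore an equilibrium from $(t,m^*_t)$ that dominates $m^*$. By Proposition~\ref{largest}, $m^*$ is the largest equilibrium from that point. Thus $\bar m^{\epsilon_i}(t_i,\mu_i)\to m^*$.

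We can now choose $r_0\le1$ and $\epsilon_0\le\epsilon_1$ such that $\bar m^\epsilon(t,\mu')$ is within $r_1$ of $m^*$ whenever $\epsilon\le\epsilon_0$ and $\dd(\mu',m^*_t)<2r_0$. After reducing $\epsilon_0$, we also have $\DD_0(\bar m^\epsilon(0,m^*_0),m^*)<r_0$. By (\ref{lip}) and Proposition~\ref{largest}, $\bar m^\epsilon$ is an $(L,r_0)$-field around $\bar m^\epsilon(0,m^*_0)$ for all $\epsilon\le\epsilon_0$. Hence $m^*_0\in\mathcal O_\theta$.
\end{proof}

\end{document}
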